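\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{The exact correction factor of FWER for normal distribution and its sharp range of validity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we find the exact leading term of the difference between the family wise error rate (FWER) of Bonferroni's procedure for $n$ correlated normal statistics and its value under independence. The correlations may have either sign and may be as large as any fixed $r<1$. We assume that their root mean square (RMS) is $o(1/\log n)$ and that all but $n^{\kappa}$ entries of each row are $O(1/\log n)$, where $\kappa<(1-r)/(1+r)^2$. This exponent and the order $O(1/\log n)$ are both sharp: if either is relaxed, no function of the list of correlations gives the correction. In the nearly independent setup of Das and Bhandari, our formula shows when their correction factor is valid and supplies a missing RMS term, which can change its order and its sign.
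\end{abstract}

\section{Introduction}

Bonferroni's method is valid under any dependence, but its actual error rate depends on the correlations among the test statistics. For normal statistics whose correlations are positive and bounded away from zero, it is very conservative (\citealp{DB21}; \citealp{DeyB23}). At the other end, \citet{DB23} considered the \emph{nearly independent setup}, in which all correlations are $O(n^{-\beta})$ for some $\beta>0$. With $c$ the cutoff, $\bar\rho$ the mean correlation and $K$ a large fixed integer, their main theorem is the approximation
\begin{equation}\label{old}
\FWER\sim\sum_{i=1}^{K}\frac{(-1)^{i-1}\alpha^i}{i!}+\frac{c^2\bar\rho}{2}\sum_{i=2}^{K}\frac{(-1)^{i-1}\alpha^i}{(i-2)!}.
\end{equation}
The second term tends to zero and the remainder is not estimated. So \eqref{old} leaves open whether that term really is the deviation from independence. They also ask for an explicit correction factor due to correlations.

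The limit $1-e^{-\alpha}$ is known under much weaker assumptions (\citealp{Berman}; \citealp{Husler}). Recently \citet{DD26} obtained the limiting FWER and $k$-FWER, and an upper bound on the rate for the FWER, under a condition of Berman's type. \citet{HJ} bounded the error in the Poisson approximation of the number of exceedances in terms of the means and covariances of their indicators. The result closest to ours is that of \citet{Rootzen}. For stationary sequences with maximal correlation $r$ he obtained bounds roughly of order $n^{-(1-r)/(1+r)}$, and he showed that his rate is exact for $m$-dependent sequences. General comparison bounds add up the absolute contributions of the pairs. When the correlations have both signs, they can exceed the true deviation by a power of $n$.

We show that the deviation is, to leading order, $-e^{-\alpha}$ times the \emph{signed} sum of the covariances of the rejection indicators. A term of this form is familiar from Poisson--Charlier expansions \citep{BHJ}. Our contribution is to prove that it is the true leading term for a large class of correlation matrices, without stationarity or sign conditions, and to find the boundary of that class. The class contains the setups of \citet{DB23} and of \citet{DD26}.

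Section 2 fixes the notation and the assumptions. Section 3 gives examples showing that the assumptions are sharp. The main theorem and the proofs are in Section 4, and Section 5 evaluates the correction factor in two special cases.

\section{Description of the problem}

Let $(X_1,\dots,X_n)$ be jointly normal with unit variances and correlation matrix $\Sigma=(\rho_{ij})$. The matrix may be singular and may change with $n$. The hypothesis $H_{0i}:X_i\sim N(0,1)$ is rejected when $X_i>c$, and all probabilities are computed under the intersection null. If $V=\#\{i:X_i>c\}$, then $\FWER(\Sigma)=P(V\ge1)$. We put $\alpha_n=\Phi(-c)$, so that $\FWER(I)=1-(1-\alpha_n)^n$, and we assume $n\alpha_n\to\alpha\in(0,\infty)$. By Mills' ratio,
\begin{equation}\label{mills}
\phi(c)\sim \alpha c/n,\qquad c^2=2\log n+O(\log\log n).
\end{equation}
The mean $\bar\rho$ and the RMS $s$ of the correlations are given by
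\[
\bar\rho=\frac1{n(n-1)}\sum_{i\ne j}\rho_{ij},\qquad s^2=\frac1{n(n-1)}\sum_{i\ne j}\rho_{ij}^2 .
\]
Put
\[
\kappa_*(r)=\frac{1-r}{(1+r)^2}.
\]
By the \textbf{sparsely dependent setup} we mean that there are constants $r\in(0,1)$, $L>0$ and $0\le\kappa<\kappa_*(r)$ such that, for large $n$,
\begin{itemize}
\item[(A1)] $\rho_{ij}\le r$ for all $i\ne j$;
\item[(A2)] for each $i$, at most $n^\kappa$ indices $j\neq i$ satisfy $|\rho_{ij}|>L/\log n$;
\item[(A3)] $s=o(1/\log n)$.
\end{itemize}

We now define the correction. Let $\phi_2(x,y;u)$ be the standard bivariate normal density with correlation $u$, and let
\[
\psi(u)=\phi_2(c,c;u)=\frac{e^{-c^2/(1+u)}}{2\pi\sqrt{1-u^2}},\qquad q(\rho)=\int_0^\rho\psi(u)\,du,\qquad w(\rho)=q(\rho)-\rho\,\psi(0).
\]
By the formula of \citet{Plackett}, $q(\rho_{ij})=P(X_i>c,X_j>c)-\alpha_n^2$. For $c\ge1$ and $|u|<1$,
\begin{equation}\label{logder}
(\log\psi)'(u)=\frac{c^2}{(1+u)^2}+\frac{u}{1-u^2}\ge\frac{c^2}{4}.
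\end{equation}
So $\psi$ is increasing, and $w(\rho)\ge0$ for both signs of $\rho$. Define
\begin{equation}\label{defD}
D=\sum_{i<j}\big\{P(X_i>c,X_j>c)-\alpha_n^2\big\}=D_1+D_2,
\end{equation}
where
\[
D_1=\psi(0)\sum_{i<j}\rho_{ij}=(1+o(1))\frac{\alpha^2c^2\bar\rho}{2},\qquad D_2=\sum_{i<j}w(\rho_{ij})\ge0 .
\]
Errors will be measured against
\[
\Theta=|D_1|+D_2+\frac{(\log n)^4}{n^2}.
\]
Since $\one^T\Sigma\one\ge0$, we have $D_1\ge-n\psi(0)/2$. Hence
\begin{equation}\label{ThetaD}
\Theta=D+O(n^{-1}\log n).
\end{equation}

\section{Motivation behind the sparsely dependent setup}

The setup contains the following cases.
\begin{itemize}
\item The nearly independent setup and, more generally, the case $\max_{i\ne j}|\rho_{ij}|=o(1/\log n)$.
\item The setup of \citet{DD26}, where $|\rho_{ij}|\le\varrho_{|i-j|}$, $\sup_{k\ge1}\varrho_k<1$ and $\varrho_k\log k\to0$. For any small $\kappa>0$, the entries with $|i-j|>n^\kappa/2$ are uniformly $o(1/\log n)$. This gives (A2) and (A3).
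\item Matrices satisfying (A1) with otherwise arbitrary diagonal blocks of size at most $n^\kappa$, $\kappa<\kappa_*(r)$, and with entries uniformly $o(1/\log n)$ between the blocks.
\end{itemize}

Can the assumptions be weakened? In (A3) we cannot write $O$ for $o$. If all correlations equal $\theta/c^2$, then $D\to\alpha^2(e^\theta-1)/2$, and for large $\theta$ the number $e^{-\alpha}D$ cannot approximate a difference of probabilities.

For (A2) we compare two matrices with the same entries. Fix $r\in(0,1)$ and let $\rho=\rho_n\in(0,r]$ satisfy $\rho\log n\to\infty$. Put
\[
m=\lfloor n^{\kappa_*(\rho)}\rfloor,\qquad m'=2+\lfloor m^{3/2}n^{-1/2}\rfloor .
\]
Then $m\to\infty$ and $m/n\le n^{-\rho}\to0$. By a block we mean a set of variables with common correlation $\rho$ which is independent of all other variables. Variables outside the blocks are independent.
\begin{itemize}
\item $\Sigma$ has a single block, of size $m$.
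\item $\Sigma'$ has as many blocks of size $m'$ as is possible without exceeding $\binom m2$ correlated pairs. By Gauss's theorem, the number of missing pairs is a sum of three triangular numbers. We supply these pairs by at most three smaller blocks.
\end{itemize}
The blocks of $\Sigma'$ use at most $m^2/(m'-1)+3m'\le\sqrt{mn}+3m'=o(n)$ variables, so the construction is possible for large $n$. Each matrix has exactly $\binom m2$ pairs with correlation $\rho$, and its other correlations are zero. Both satisfy (A1). Both satisfy (A3), because $s\log n\le(\rho\log n)\,n^{-\rho}\to0$.

\begin{theorem}\label{sharp}
The matrices $\Sigma$ and $\Sigma'$ have the same list of correlations, and hence the same $D$, and $\Theta\sim D$. However,
\[
\FWER(I)-\FWER(\Sigma)\sim\tfrac12e^{-\alpha}D,\qquad \FWER(I)-\FWER(\Sigma')\sim e^{-\alpha}D .
\]
\end{theorem}

The proof is at the end of Section 4. With $\rho=r$, both matrices satisfy (A2) with $\kappa=\kappa_*(r)$. With $\rho=\min(r,L_n/\log n)$, where $L_n\to\infty$ arbitrarily slowly, no correlation exceeds $L_n/\log n$. So if we allow either $\kappa=\kappa_*(r)$ or $L\to\infty$, then no function of $n$, $c$ and the list of correlations is asymptotic to the deviation throughout the enlarged class.

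\section{FWER under the sparsely dependent setup}

Let $B_n\sim\mathrm{Binomial}(n,\alpha_n)$ and $\Pi\sim\mathrm{Poisson}(\alpha)$, and write $\Delta h(v)=h(v+1)-h(v)$.

\begin{theorem}\label{main}
Under the sparsely dependent setup, $\Theta\to0$ and
\begin{equation}\label{mainF}
\FWER(\Sigma)=1-(1-\alpha_n)^n-e^{-\alpha}D+o(\Theta).
\end{equation}
More generally, uniformly over all $h:\{0,1,2,\dots\}\to[-1,1]$,
\begin{equation}\label{mainh}
\E h(V)=\E h(B_n)+D\;\E\Delta^2h(\Pi)+o(\Theta).
\end{equation}
\end{theorem}

\noindent\textbf{\underline{Remarks}}
\begin{enumerate}
\item By \eqref{ThetaD}, the error is always $o(|D|+n^{-1}\log n)$. We get
\[
\FWER(I)-\FWER(\Sigma)\sim e^{-\alpha}D
\]
whenever $|D|$ is at least of order $n^{-1}\log n$. If $\bar\rho\ge0$, it is enough that $D$ is at least of order $n^{-2}(\log n)^4$.
\item Taking $h(v)=1\{v\ge k\}$ gives the correction factor of the $k$-FWER:
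\[
P(V\ge k)=P(B_n\ge k)+D\,\{P(\Pi=k-2)-P(\Pi=k-1)\}+o(\Theta).
\]
The case $k=1$ is \eqref{mainF}, so it suffices to prove \eqref{mainh}.
\item If only $n_0$ hypotheses are true and $n_0/n$ has a positive limit, the theorem applies to the correlation matrix of the true nulls, with $n_0$ in place of $n$ and $\lim n_0\alpha_n$ in place of $\alpha$.
\end{enumerate}

The proof starts from a classical identity, which underlies the normal comparison inequalities (\citealp{Plackett}; \citealp{Berman}; \citealp{Piterbarg}).

\begin{theorem}[Interpolation identity]\label{interp}
Let $\Sigma=(\rho_{ij})$ be any correlation matrix and let $X\sim N(0,(1-t)I+t\Sigma)$ under $P_t$, $0\le t\le1$. Let $V=\#\{k:X_k>u_k\}$, and let $V_{-ij}$ be the same count without $i$ and $j$. Then
\[
\E_1h(V)-\E_0h(V)=\sum_{i<j}\int_0^1\rho_{ij}\,\phi_2(u_i,u_j;t\rho_{ij})\,\E_t\big[\Delta^2h(V_{-ij})\mid X_i=u_i,X_j=u_j\big]\,dt .
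\]
In particular, if $|h|\le1$, the left side is at most $4\sum_{i<j}|\mathrm{Cov}_1(1\{X_i>u_i\},1\{X_j>u_j\})|$ in absolute value.
\end{theorem}

Indeed, for $t<1$ the density $f_t$ satisfies $\partial_tf_t=\sum_{i<j}\rho_{ij}\partial_i\partial_jf_t$. With $I_i=1\{x_i>u_i\}$ we have $h(V)=h(V_{-ij})+(I_i+I_j)\Delta h(V_{-ij})+I_iI_j\Delta^2h(V_{-ij})$. Only the last term survives integration against $\partial_i\partial_jf_t$. Finally, $\E_th(V)$ is continuous at $t=1$.

We would like to replace each conditional expectation by $\E\Delta^2h(\Pi)$. There are two difficulties. First, two rejections may force a third, so the replacement is wrong for some pairs. Lemmas \ref{half} and \ref{third} show that it is right on average. Second, the weights have both signs, so even a uniform error $o(1)$ would be too large. This is overcome by Lemma \ref{psd}, which uses the positive semidefiniteness of $\Sigma$.

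\subsection*{Notation and elementary estimates}

Until the end of the proof of Theorem \ref{main} we assume (A1)--(A3), $n$ is large and $0\le t<1$. We write $A\lesssim B$ for $A=O(B)$, $A\asymp B$ for $A\lesssim B\lesssim A$, and $x^+=\max(x,0)$. All $O$ and $o$ terms are uniform in the indices, in $t$, in the conditioning values and in $h$. Put $\delta=\frac{1-r}{1+r}-\kappa>0$.

Call $i\ne j$ \emph{neighbours} if $|\rho_{ij}|>L/\log n$, and \emph{distant} otherwise. Let $N(i)$ be the set of neighbours of $i$. Put $a_{ij}=c^2\rho_{ij}$ for distant pairs and $a_{ij}=0$ otherwise (including $i=j$), so that $|a_{ij}|\le3L$. Write $q_{ij}=q(\rho_{ij})$, $w_{ij}=w(\rho_{ij})$ and
\[
\mu_i=\frac1n\sum_ja_{ij},\qquad\sigma_i^2=\frac1n\sum_ja_{ij}^2,\qquad\sigma^2=\frac1n\sum_i\sigma_i^2,\qquad \ell_i=n\sum_{j\in N(i)}w_{ij}.
\]
For a set $T$ of indices, let $V_T=\#\{k\in T:X_k>c\}$.

\begin{lemma}\label{elem}
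For distant pairs,
\begin{equation}\label{far}
\psi(t\rho_{ij})\asymp c^2/n^2,\qquad |q_{ij}|\lesssim|a_{ij}|/n^2,\qquad w_{ij}\asymp a_{ij}^2/n^2 .
\end{equation}
For neighbours,
\begin{equation}\label{near}
n^{-2}\lesssim c^2|\rho_{ij}|/n^2\lesssim w_{ij}\le\psi(r),\qquad|q_{ij}|\lesssim w_{ij},\qquad e^{-c^2/(1+\rho_{ij}^+)}\lesssim c^2w_{ij}.
\end{equation}
Moreover $\sigma\to0$, $\Theta\to0$, and
\begin{equation}\label{rows}
\sigma^2\lesssim\Theta,\qquad\frac1n\sum_i\ell_i\le2\Theta,\qquad\frac{|N(i)|}{n}+\frac{c^2}{n}\sum_{j\in N(i)}|\rho_{ij}|\lesssim\ell_i\le n^{-\delta+o(1)}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi(0)=\phi(c)^2\asymp c^2/n^2$, and $(\log\psi)'\asymp c^2$ on $|u|\le L/\log n$. On this interval, therefore, $\psi(u)\asymp\psi(0)$ and $|\psi(u)-\psi(0)|\asymp\psi(0)c^2|u|$. This gives \eqref{far}.

Let $\rho=\rho_{ij}$ for a pair of neighbours and put $x=c^2\rho/4$, so that $|x|\ge L/3$. By \eqref{logder},
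\[
w(\rho)\ge4c^{-2}\psi(0)(e^x-1-x)\gtrsim|\rho|\psi(0).
\]
Hence $|q(\rho)|\le w(\rho)+|\rho|\psi(0)\lesssim w(\rho)$. The bound $w(\rho)\le\psi(r)$ holds because $\psi$ is positive and increasing. If $\rho>0$, then $\rho\ge Lc^{-2}$ and
\[
q(\rho)\ge Lc^{-2}\psi(\rho-Lc^{-2})\gtrsim c^{-2}e^{-c^2/(1+\rho)}.
\]
If $\rho<0$, then $e^{-c^2}\asymp c^2/n^2\lesssim c^2w(\rho)$. This proves \eqref{near}.

Now \eqref{rows} follows by summation, using $n^{1+\kappa}\psi(r)=n^{-\delta+o(1)}$. Finally, $\sigma\le c^2s\to0$, $|D_1|\lesssim c^2s$ and $D_2\lesssim\sigma^2+\max_i\ell_i$. So $\Theta\to0$.
\end{proof}

\begin{lemma}\label{psd}
(a) $n^{-1}\sum_i\mu_i^2=o(\Theta)$.

(b) There is a sequence $\varepsilon_n\to0$ such that $\mathcal B=\{i:\sigma_i>\varepsilon_n\}$ satisfies $|\mathcal B|/n=o(\Theta)$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_F$ be the Frobenius norm and put $\chi=c^2\|\Sigma\|_F/n$. By (A3), $\chi\to0$. By \eqref{rows},
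\begin{equation}\label{frob}
\chi^2-\frac{c^4}{n}=\frac{c^4}{n^2}\|\Sigma-I\|_F^2\le\sigma^2+\frac{c^4}{n^2}\sum_i\sum_{j\in N(i)}|\rho_{ij}|\lesssim c^2\Theta .
\end{equation}

(a) The definition of $\Theta$ gives $c^2/n\lesssim c^{-2}\sqrt\Theta$. Let $\lambda=c^2\lambda_{\max}(\Sigma)/n$. Then $\lambda\le\chi\to0$. Also $\lambda\lesssim c\sqrt\Theta$, by \eqref{frob} and $\lambda_{\max}(\Sigma)\le1+\|\Sigma-I\|_F$. Put $y=c^2\Sigma\one/n$. Since $\Sigma$ is positive semidefinite, $\one^T\Sigma^2\one\le\lambda_{\max}(\Sigma)\,\one^T\Sigma\one$. Thus
\[
\frac1n\sum_iy_i^2\le\lambda\,\frac{c^2\,\one^T\Sigma\one}{n^2}\lesssim\lambda\Big(\frac{c^2}{n}+|D_1|\Big)\lesssim\frac{\Theta}{c}+\chi\Theta=o(\Theta).
\]
By \eqref{rows}, $|\mu_i-y_i|\lesssim c^2/n+\ell_i$ and $n^{-1}\sum_i\ell_i^2=o(\Theta)$. This proves (a).

(b) Take $\varepsilon_n^2=6L\chi+1/c$ and suppose that $\eta=|\mathcal B|/n>0$. Write $\Sigma=A^TA$, and let $A_{\mathcal B}$ consist of the columns of $A$ indexed by $\mathcal B$. By the Cauchy--Schwarz inequality,
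\[
\sum_{i\in\mathcal B}\sum_j\rho_{ij}^2=\mathrm{tr}(A_{\mathcal B}A_{\mathcal B}^TAA^T)\le\|\Sigma_{\mathcal B\mathcal B}\|_F\,\|\Sigma\|_F .
\]
By (A2), $c^4\|\Sigma_{\mathcal B\mathcal B}\|_F^2\le9L^2|\mathcal B|^2+2c^4n^\kappa|\mathcal B|$. Multiplying the last display by $c^4/n^2$ gives
\[
\varepsilon_n^2\eta\le\chi\big(3L\eta+\sqrt2\,c^2n^{(\kappa-1)/2}\sqrt\eta\big).
\]
As $3L\chi\le\varepsilon_n^2/2$ and $\varepsilon_n^2\ge1/c$, we get $\eta\le8\chi^2c^6n^{\kappa-1}$. Since $\mathcal B$ is not empty, $\Theta\gtrsim\sigma^2\ge1/(cn)$, and so $\chi^2\lesssim c^5\Theta$ by \eqref{frob}. Therefore $\eta\lesssim c^{11}n^{\kappa-1}\Theta=o(\Theta)$.
\end{proof}

\subsection*{Conditioning on at most three statistics}

Call a set $S$ of indices \emph{regular} if it is disjoint from $\mathcal B$ and is either empty, or a pair $\{i,j\}$ with $\rho_{ij}\ge-1/2$, or a triple of mutually distant indices. Let $T(S)$ be the set of indices which are not in $S$ and have no neighbour in $S$. Then $|T(S)|=n-o(n)$.

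\begin{lemma}\label{cond}
Let $S$ be regular and $x\in[-c,c]^S$. The following hold under $P_t(\,\cdot\mid X_S=x)$.
\begin{itemize}
\item[(a)] For $k\in T(S)$, the density of $X_k$ at $c$ is $\phi(c)(1+O(b_k))$, where $b_k=\sum_{i\in S}|a_{ik}|$.
\item[(b)] The total variation distance between the laws of $V_{T(S)}$ and $\Pi$ is $o(1)$.
\item[(c)] Suppose that the members of $S$ are mutually distant, $i\in S$ and $x_i=c$. If $k$ is a neighbour of $i$ and of no other member of $S$, then the probability that $X_k>c$ is $O(nw_{ik})$.
\end{itemize}
\end{lemma}

\begin{proof}
The covariance matrix $C$ of $X_S$ has a bounded inverse. For $k,l\in T(S)$, the conditional mean of $X_k$ is therefore $O(b_k/c)$, and the conditioning changes the covariance of $X_k$ and $X_l$ by $O(b_kb_l/c^4)$. Note that $b_k\le9L$. After standardising, $X_k>c$ becomes $Y_k>u_k$, where
\[
u_k=c+O(b_k/c),\qquad\mathrm{Corr}(Y_k,Y_l)=t\rho_{kl}+O(c^{-4})\quad(k\ne l).
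\]
This gives (a), and also $\Phi(-u_k)=\alpha_n(1+O(b_k))$.

Since $n^{-1}\sum_kb_k\le\sum_{i\in S}\sigma_i\le3\varepsilon_n$, the probabilities $\Phi(-u_k)$ add up to $\alpha+o(1)$. If the $Y_k$ were independent, (b) would follow from the inequality of \citet{LeCam}, which bounds the distance to the Poisson law with the same mean by $\sum_k\Phi(-u_k)^2=O(1/n)$. By Theorem \ref{interp}, it remains to show that the absolute covariances of the indicators $1\{Y_k>u_k\}$ have sum $o(1)$. By Plackett's formula, a distant pair contributes $O((|a_{kl}|+c^{-2})/n^2)$. These terms add up to $O(\sigma+c^{-2})$. A pair of neighbours contributes at most
\[
P(Y_k+Y_l>u_k+u_l)+O(n^{-2})\le n^{-2/(1+r)+o(1)}.
\]
These terms add up to at most $n^{-\delta+o(1)}$. This proves (b).

In (c) we have $C^{-1}=I+O(c^{-2})$. With $\tau=t\rho_{ik}^+$, the conditional mean of $X_k$ is at most $\tau c+O(1/c)$, and its conditional variance is at most $1-\tau^2$. The standardised cutoff is thus at least $c\sqrt{(1-\tau)/(1+\tau)}-O(1/c)$. As $\tau\le\rho_{ik}^+\le r$, Mills' ratio bounds the probability by a constant times
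\[
c^{-1}e^{c^2/2}e^{-c^2/(1+\rho_{ik}^+)}.
\]
This is $O(nw_{ik})$ by \eqref{mills} and \eqref{near}.
\end{proof}

\subsection*{Two rejections rarely force a third}

The next lemma says that half-spaces whose nearest points to the origin are well separated have little overlap in Gaussian measure. The first part of its proof is a weighted form of the Slepian-type comparison for the Wills functional (see \citealp[Theorem 4.1]{Mourtada}).

\begin{lemma}\label{half}
Let $z_1,\dots,z_m$ be vectors with $|z_j|\ge1$ and $|z_j-z_k|^2\ge2d^2$ for $j\ne k$, where $m\ge2$ and $d>\sqrt{2\log m}$. Let $\xi$ be a standard normal vector, $W_j=\langle z_j,\xi\rangle-|z_j|^2$ and $p_j=e^{-|z_j|^2/2}$. Then, for an absolute constant $C_0$,
\[
\sum_j\frac{p_j}{|z_j|}\,P\Big(\max_{k\ne j}W_k>0\,\Big|\,W_j=0\Big)\le C_0\,e^{-(d-\sqrt{2\log m})^2/8}\sum_jp_j .
\]
\end{lemma}

\begin{proof}
Let $K$ be the Gram matrix of the $z_j$. Put $M=K-d^2I$ and $K_\theta=d^2I+\theta M$ for $0\le\theta\le1$. Let $U^\theta$ be normal with covariance $K_\theta$ and means $\log p_j-(K_\theta)_{jj}/2$. Then $U^1$ has the law of $W$.

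For $b>1$ let $f(u)=(\sum_je^{bu_j})^{1/b}$. Its partial derivatives satisfy $f_{jk}\le0$ for $j\ne k$. Also $\sum_kf_k=f$, whence $\sum_kf_{jk}=f_j$. Gaussian integration by parts gives
\[
\frac{d}{d\theta}\E f(U^\theta)=\frac12\sum_{j,k}M_{jk}\E f_{jk}-\frac12\sum_jM_{jj}\E f_j=-\frac14\sum_{j\ne k}\big(|z_j-z_k|^2-2d^2\big)\E f_{jk}\ge0 .
\]
Let $b\to\infty$. With $\zeta_1,\dots,\zeta_m$ independent standard normal, we obtain
\begin{align*}
\E\max_je^{W_j}\ge\E\max_jp_je^{d\zeta_j-d^2/2}
&\ge\sum_jp_j\,\E\Big[e^{d\zeta_j-d^2/2}\,1\{\zeta_j>\max_{k\ne j}\zeta_k\}\Big]\\
&=P\Big(\zeta_1+d>\max_{k\ge2}\zeta_k\Big)\sum_jp_j .
\end{align*}
Put $v=(d-\sqrt{2\log m})/2$. The last probability is at least $1-\Phi(-v)-m\Phi(-\sqrt{2\log m}-v)\ge1-2e^{-v^2/2}$. Since $\E e^{W_j}=p_j$, it follows that
\[
\E\Big[\sum_je^{W_j}-\max_je^{W_j}\Big]\le2e^{-v^2/2}\sum_jp_j .
\]
If exactly $J\ge2$ of the $W_j$ are at least $-1$, the expression in brackets is at least $(J-1)/e\ge J/(2e)$. Therefore
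\begin{equation}\label{slab}
\sum_jP\Big(|W_j|\le1,\ \max_{k\ne j}W_k>0\Big)\le4e\cdot e^{-v^2/2}\sum_jp_j .
\end{equation}

Fix $j$ and write $W_k=W_k'+\beta_kW_j$, with $(W_k')_{k\neq j}$ independent of $W_j$. The function $y\mapsto\max_{k\ne j}(W_k'+\beta_ky)$ is convex. If it is positive at $0$, then for each $y$ it is positive at $y$ or at $-y$. It is then positive on a subset of $[-1,1]$ of length at least $1$. On $[-1,1]$, the density of $W_j$ is at least $e^{-3/2}p_j/(\sqrt{2\pi}|z_j|)$. So the $j$-th term on the left of \eqref{slab} is at least this number times $P(\max_{k\ne j}W_k>0\mid W_j=0)$. The lemma follows.
\end{proof}

For a regular pair, define
\[
Q_{ij}(t)=P_t\big(X_k>c\text{ for some }k\in(N(i)\cup N(j))\setminus\{i,j\}\ \big|\ X_i=X_j=c\big).
\]

\begin{lemma}\label{third}
Uniformly in $t$, $\ \sum|\rho_{ij}|\,\psi(t\rho_{ij})\,Q_{ij}(t)=o(\Theta)$, where the sum is over all regular pairs.
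\end{lemma}

\begin{proof}
Write $\tau_{ij}=t\rho_{ij}\in(-1,r]$ for $i\neq j$.

\emph{Pairs of neighbours.} Represent $X_k=\langle v_k,\xi\rangle$ under $P_t$, with unit vectors $v_k$. Fix $i$ with $|N(i)|\ge2$, and for $j\in N(i)$ put
\[
z_j=c\,\frac{v_j-\tau_{ij}v_i}{1+\tau_{ij}} .
\]
Direct computation gives, for distinct $j,k\in N(i)$,
\[
|z_j|^2=c^2\,\frac{1-\tau_{ij}}{1+\tau_{ij}}\ge1,\qquad|z_j-z_k|^2=\frac{2c^2(1-\tau_{jk})}{(1+\tau_{ij})(1+\tau_{ik})}\ge2c^2\kappa_*(r).
\]
The variables $W_j$ of Lemma \ref{half} are independent of $X_i$, and $W_j=c(X_j-c)/(1+\tau_{ij})$ when $X_i=c$. Furthermore,
\[
e^{-c^2/2}p_j=e^{-c^2/(1+\tau_{ij})}\lesssim c^2w_{ij},\qquad\psi(\tau_{ij})=\frac{c\,e^{-c^2/2}}{2\pi(1+\tau_{ij})}\cdot\frac{p_j}{|z_j|}.
\]
Apply Lemma \ref{half} with $d=c\sqrt{\kappa_*(r)}$ and $m=|N(i)|\le n^\kappa$. Since $\kappa<\kappa_*(r)$, its exponential factor is at most $n^{-\delta'}$ for a constant $\delta'>0$. Hence
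\[
\sum_{\substack{j\in N(i)\\ \rho_{ij}\ge-1/2}}\psi(\tau_{ij})\,P_t\big(V_{N(i)\setminus\{j\}}\ge1\mid X_i=X_j=c\big)\lesssim c^3n^{-\delta'}\sum_{j\in N(i)}w_{ij}.
\]
This is trivially true when $|N(i)|\le1$. Summing over $i$, we see that the regular pairs of neighbours contribute $O(c^3n^{-\delta'}D_2)=o(\Theta)$.

\emph{Distant pairs.} Here $|\rho_{ij}|\psi(\tau_{ij})\lesssim|a_{ij}|/n^2$, and we bound $Q_{ij}(t)$ by a sum over $k$. By Lemma \ref{cond}(c), the indices $k$ which are neighbours of exactly one of $i,j$ contribute $O(\ell_i+\ell_j)$ to $Q_{ij}(t)$. Their total contribution is at most a constant times
\[
\frac1{n^2}\sum_{i\notin\mathcal B}\sum_j|a_{ij}|\,\ell_i\le\frac1n\sum_{i\notin\mathcal B}\sigma_i\ell_i\le2\varepsilon_n\Theta .
\]

Now let $k\in N(i)\cap N(j)$ and $x=\max(\rho_{ik}^+,\rho_{jk}^+)\le r$. Given $X_i=X_j=c$, the variable $X_k$ has mean at most $2xc+O(1/c)$ and variance at most $1$. So it exceeds $c$ with probability at most $n^{-y^2+o(1)}$, where $y=(1-2x)^+$. We have $y^2(1+x)\ge1-3x$. This is clear for $x>1/2$, and for $x\le1/2$ the difference is $4x^3$. Equivalently,
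\[
2+y^2\ge\frac2{1+x}+\frac{1-x}{1+x}.
\]
By \eqref{near}, the triple $(i,j,k)$ thus contributes at most
\[
n^{-2-y^2+o(1)}\le n^{-(1-r)/(1+r)+o(1)}(w_{ik}+w_{jk}).
\]
Summing over $k$ and over $i,j\in N(k)$ gives at most $n^{-\delta+o(1)}D_2=o(\Theta)$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

We have shown $\Theta\to0$ in Lemma \ref{elem}. Let $g=\Delta^2h$, so that $|g|\le4$. Put
\[
\gamma=\E g(\Pi),\qquad\gamma_t=\E_tg(V),\qquad G_{ij}(t)=\E_t[g(V_{-ij})\mid X_i=X_j=c].
\]
By Theorem \ref{interp} and \eqref{defD}, we have to prove that
\begin{equation}\label{goal}
\sum_{i<j}\int_0^1\rho_{ij}\psi(t\rho_{ij})\,\big(G_{ij}(t)-\gamma\big)\,dt=o(\Theta).
\end{equation}

\emph{Step 1: pairs which are not regular.} Each pair contributes at most $8|q_{ij}|$. By Lemma \ref{elem}, $\sum_{j\neq i}|q_{ij}|\lesssim1/n$ for every $i$. So the pairs which meet $\mathcal B$ contribute $O(|\mathcal B|/n)=o(\Theta)$. If $\rho_{ij}<-1/2$, then $|q_{ij}|\le\alpha_n^2\lesssim w_{ij}/c^2$ by \eqref{near}. These pairs also contribute $o(\Theta)$.

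\emph{Step 2: reduction to a linear sum.} For a regular pair, let
\[
H_{ij}(t)=\E_t\big[g(V_{T(\{i,j\})})\mid X_i=X_j=c\big].
\]
Then $|G_{ij}(t)-H_{ij}(t)|\le8Q_{ij}(t)$. By Lemma \ref{third}, we may replace $G_{ij}$ by $H_{ij}$ in \eqref{goal}. By Lemma \ref{cond}(b), $H_{ij}(t)=\gamma+o(1)$ and $\gamma_t=\gamma+o(1)$.

The pairs of neighbours now contribute $o(D_2)$, since $|q_{ij}|\lesssim w_{ij}$. For distant pairs, replacing $\psi(t\rho_{ij})$ by $\psi(0)$ costs $o(D_2)$, because $\rho_{ij}(\psi(t\rho_{ij})-\psi(0))$ is nonnegative and has integral $w_{ij}$.

Let $\sum'$ denote the sum over regular distant pairs. By \eqref{near} and Lemma \ref{psd}(b),
\[
\psi(0)\sum\nolimits'\rho_{ij}=D_1+O(D_2)+O(|\mathcal B|/n)=O(\Theta).
\]
As $\gamma_t$ does not depend on the pair, replacing $\gamma$ by $\gamma_t$ costs $o(\Theta)$. It remains to prove that, uniformly in $t$,
\begin{equation}\label{goal2}
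\frac1{n^2}\sum\nolimits'|a_{ij}|\,|H_{ij}(t)-\gamma_t|=o(\Theta).
\end{equation}

\emph{Step 3: the effect of conditioning on a distant pair.} Fix a regular distant pair and let $T=T(\{i,j\})$. Define
\[
F(x)=\E_t[g(V_T)\mid(X_i,X_j)=x],\qquad x\in\mathbb R^2,
\]
so that $H_{ij}(t)=F(c,c)$. For $k\in T$ let $b_k=|a_{ik}|+|a_{jk}|$. The regression coefficient of $X_k$ on $(X_i,X_j)$ is
\[
\beta_k=tc^{-2}(a_{ik},a_{jk})+O(b_k/c^4).
\]
The conditional law of $X_T$ is nondegenerate and depends on $x$ only through the means $\langle\beta_k,x\rangle$. Differentiating with respect to these means gives
\[
\nabla F(x)=\sum_{k\in T}\beta_k\,f_k(c\mid x)\,\E_t\big[\Delta g(V_{T\setminus\{k\}})\mid(X_i,X_j)=x,\ X_k=c\big],
\]
where $f_k(\cdot\mid x)$ is the conditional density of $X_k$.

Let $x\in[-c,c]^2$. By Lemma \ref{cond}(a), $f_k(c\mid x)=\phi(c)(1+O(b_k))$. If $k\in T\setminus\mathcal B$, the triple $\{i,j,k\}$ is regular. By Lemma \ref{cond}(c), the conditional probability of a rejection in $T\cap N(k)$ is then $O(\ell_k)=o(1)$. By Lemma \ref{cond}(b), the conditional expectation in the last display therefore equals $\gamma'+o(1)$, where $\gamma'=\E\Delta g(\Pi)$. For $k\in T\cap\mathcal B$ it is at most $8$ in absolute value. Hence
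\[
\nabla F(x)=\frac{n\phi(c)}{c^2}\Big\{t\gamma'(\mu_i,\mu_j)+O\Big(\frac1n\sum_kb_k^2+\frac{o(1)}n\sum_kb_k+\frac1n\sum_{k\in\mathcal B\cup T^c}b_k\Big)\Big\},
\]
where $b_k=|a_{ik}|+|a_{jk}|$ for all $k$. Each of the three error terms is $o(1)(\sigma_i+\sigma_j)$. For the first, use $\sigma_i,\sigma_j\le\varepsilon_n$. For the other two, use the Cauchy--Schwarz inequality and $|\mathcal B\cup T^c|=o(n)$. Since $n\phi(c)/c^2\asymp1/c$, the oscillation of $F$ on $[-c,c]^2$ is at most a constant times
\[
|\mu_i|+|\mu_j|+o(1)(\sigma_i+\sigma_j).
\]

The pair $(X_i,X_j)$ lies outside this square with probability at most $4\alpha_n$. Also, by \eqref{rows},
\[
\E_tF(X_i,X_j)=\E_tg(V_T)=\gamma_t+O(\alpha_n|T^c|)=\gamma_t+O(n^{-1}+\ell_i+\ell_j).
\]
We conclude that
\[
|H_{ij}(t)-\gamma_t|\lesssim e_i+e_j,\qquad\text{where }\ e_i=|\mu_i|+\ell_i+n^{-1}+o(1)\,\sigma_i .
\]

\emph{Step 4: summation.} By Lemma \ref{psd}(a), by \eqref{rows} and by $n^{-2}=o(\Theta)$, we have $n^{-1}\sum_ie_i^2=o(\Theta)$. The left side of \eqref{goal2} is thus at most a constant times
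\[
\frac1n\sum_i\sigma_ie_i\le\sigma\Big(\frac1n\sum_ie_i^2\Big)^{1/2}=o(\Theta).
\]
This proves \eqref{goal2}, and hence the theorem. \qed

\subsection*{Proof of Theorem \ref{sharp}}

We have $D\ge D_1=\binom m2\rho\,\psi(0)\gtrsim m^2/n^2$, and $m\ge\lfloor n^{\kappa_*(r)}\rfloor$. So $\Theta\sim D$. For either matrix, Theorem \ref{interp} with $h(v)=1\{v=0\}$ gives
\[
\FWER(I)-\FWER=\sum\int_0^\rho\psi(u)\,P_{u/\rho}(V_{-ij}=0\mid X_i=X_j=c)\,du ,
\]
where the sum is over the $\binom m2$ correlated pairs. Put $\omega=(c^2\rho)^{1/4}\to\infty$. By \eqref{logder}, $\psi(u)\le e^{-\omega/4}\psi(u+\omega/c^2)$. So the range $u<\rho-\omega/c^2$ carries at most a fraction $e^{-\omega/4}$ of $\int_0^\rho\psi$. It suffices to show that, uniformly over $u\in[\rho-\omega/c^2,\rho]$, the conditional probability tends to $e^{-\alpha}/2$ for $\Sigma$ and to $e^{-\alpha}$ for $\Sigma'$.

The variables outside the block of $i$ and $j$ are independent of that block. Of these, $n-o(n)$ are mutually independent, and the others give a rejection with probability $o(1)$. So the probability of no rejection outside the block tends to $e^{-\alpha}$.

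Inside the block write $X_k=Y+\sqrt{1-u}\,\xi_k$, with $Y\sim N(0,u)$ and $\xi_k\sim N(0,1)$ all independent. Given $X_i=X_j=c$,
\[
Y=\frac{2uc}{1+u}+\sqrt{\frac{u(1-u)}{1+u}}\;\zeta,\qquad\zeta\sim N(0,1).
\]
Given $\zeta$ as well, the other members of the block are rejected independently, each with probability
\[
p(\zeta)=\Phi\Big(-c\sqrt{\kappa_*(u)}+\sqrt{\tfrac{u}{1+u}}\;\zeta\Big).
\]
Since $\kappa_*(0)=1$ and $|\kappa_*'|\le3$ on $[0,1]$, \eqref{mills} gives
\[
\log(m\alpha_n)=-\tfrac{c^2}2\,(1-\kappa_*(u))+O(\omega+\rho\log c),
\]
and the error here is $o(\omega^2)$. By Mills' ratio, for each fixed $\zeta$,
\[
\log\big(m\,p(\zeta)\big)=c\sqrt{\frac{u\,\kappa_*(u)}{1+u}}\;\zeta+o(\omega^2).
\]
The coefficient of $\zeta$ is of exact order $\omega^2$. Thus $mp(\zeta)\to\infty$ for $\zeta>0$ and $mp(\zeta)\to0$ for $\zeta<0$, uniformly in $u$. For $\Sigma$, the probability of no further rejection in the block is therefore $\E(1-p(\zeta))^{m-2}\to1/2$.

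For $\Sigma'$ we have $m'/m\le2/m+n^{-\rho/2}$, so that $\log(m/m')\gtrsim\rho\log n\asymp\omega^4$. Hence $m'p(\zeta)\to0$ for every $\zeta$, and the corresponding probability tends to $1$. \qed

\section{Explicit correction factors}

We first return to the nearly independent setup.

\begin{corollary}\label{cor1}
If $\max_{i\ne j}|\rho_{ij}|=o(1/\log n)$, then
\[
\FWER(\Sigma)=1-(1-\alpha_n)^n-\alpha^2e^{-\alpha}\Big(\frac{c^2\bar\rho}2+\frac{c^4s^2}4\Big)+o\Big(c^2|\bar\rho|+c^4s^2+\frac{(\log n)^4}{n^2}\Big).
\]
\end{corollary}

\begin{proof}
By \eqref{logder}, $\psi(u)-\psi(0)=(1+o(1))\psi(0)c^2u$ uniformly for $|u|\le\max_{i\neq j}|\rho_{ij}|$. Hence $w_{ij}=(1+o(1))\psi(0)c^2\rho_{ij}^2/2$ and $D_2=(1+o(1))\alpha^2c^4s^2/4$. Now apply Theorem \ref{main}.
\end{proof}

\noindent\textbf{\underline{Remarks}}
\begin{enumerate}
\item As $K\to\infty$, the correction in \eqref{old} becomes $-\alpha^2e^{-\alpha}c^2\bar\rho/2$. Up to $o(n^{-2}(\log n)^4)$, Corollary \ref{cor1} confirms this term when $c^2s^2=o(|\bar\rho|)$, for example when all correlations are nonnegative.
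\item In general that term is not the leading one. Let $n$ be even, $0<\beta<1$ and $\rho_{ij}=\epsilon_i\epsilon_jn^{-\beta}$, where half of the $\epsilon_i$ equal $1$ and half equal $-1$. This is a nearly independent correlation matrix with $\bar\rho=-n^{-\beta}/(n-1)$ and $s=n^{-\beta}$. The mean correlation predicts an increase of the FWER of order $n^{-1-\beta}\log n$. In fact there is a much larger decrease:
\[
\FWER(\Sigma)-\FWER(I)\sim-\alpha^2e^{-\alpha}\,n^{-2\beta}(\log n)^2 .
\]
\item So the RMS penalty of \citet{Efron} does appear in the FWER. \citet[Section 3]{DB23} argue against it with $\sqrt n$ independent blocks of size $\sqrt n$ and correlation $\rho$. For $0<\rho<\sqrt5-2$ we have $\kappa_*(\rho)>1/2$, so that matrix satisfies (A1)--(A3). Its FWER then tends to $1-e^{-\alpha}$, and the limiting bound $1-e^{-\alpha(1-\rho)}$ claimed there does not hold.
\end{enumerate}

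The second case has both strong local dependence and long memory.

\begin{corollary}
Let $\rho_{ij}=\rho(|i-j|)$ be the correlations of a stationary normal sequence with $\rho(k)\sim Ak^{-\theta}$, where $A>0$ and $0<\theta<1$. Suppose that $r=\max_{k\ge1}\rho(k)<1$ is attained at $\nu$ lags. Then
\begin{align*}
\FWER(I)-\FWER(\Sigma)\sim e^{-\alpha}\bigg\{&\frac{2A\alpha^2}{(1-\theta)(2-\theta)}\,\frac{\log n}{n^\theta}\\
&+\nu\,\frac{(1+r)^{3/2}}{(1-r)^{1/2}}\,\frac{\alpha^{2/(1+r)}}{(4\pi\log n)^{r/(1+r)}\,n^{(1-r)/(1+r)}}\bigg\}.
\end{align*}
\end{corollary}

\begin{proof}
The setup holds by Section 3. The quantity $D_1=\psi(0)\sum_{k<n}(n-k)\rho(k)$ is asymptotic to the first term in braces. By \eqref{logder}, $w(r)\sim q(r)\sim(1+r)^2\psi(r)/c^2$. The $\nu$ maximal lags contribute $(1+o(1))\nu nq(r)$ to $D_2$, and by \eqref{mills} this is asymptotic to the second term.

The other neighbours occupy $O((\log n)^{1/\theta})$ lags, and their correlations are at most some $r'\in(0,r)$. They contribute $O(n(\log n)^{1/\theta}\psi(r'))=o(nq(r))$. By \eqref{far}, the distant pairs contribute $O(c^4n^{-1}\sum_{k<n}\rho(k)^2)=o(D_1)$. Finally $\Theta\sim D$, and Theorem \ref{main} applies.
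\end{proof}

The second term is the short range rate of \citet{Rootzen}. The long memory term dominates it exactly when $\theta\le(1-r)/(1+r)$.

Theorems \ref{sharp} and \ref{main} together show that, under (A1) and (A3), the list of correlations determines the correction for all matrices satisfying (A2) if and only if $\kappa<(1-r)/(1+r)^2$. At the boundary the FWER can still tend to $1-e^{-\alpha}$, but the correction depends on how the correlations are arranged. Finding its form there and beyond is a natural problem for further study.

\end{document}
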